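# Tight VC-Dimension Bounds for Recurrent Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the VC dimension of recurrent networks of threshold units, that is, of linear dynamical models whose state is quantized to one bit per coordinate. With $w$ weights and input sequences of length $k\ge3$, the largest VC dimension is of order $w(\min\{w,k\}+\log(wk))$. This closes the gap left by Koiran and Sontag (1998) and improves both of their bounds. The upper bound comes from a short code for the behavior of a network on a sample, obtained by spacing out its runs in time. The code applies to any computation that repeatedly queries components of finite VC dimension. We also determine the weight precision beyond which extra bits no longer increase the worst-case statistical complexity.

*Keywords:* Statistical learning theory, recurrent networks, VC dimension, quantization

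## 1. Introduction

This paper concerns the number of examples needed to learn a dynamical model whose internal state is not observed. We consider recurrent threshold networks, which read $k$ inputs, update a binary state with the same $w$ weights at every step, and output one bit. Their sample complexity is governed by the VC dimension. For the largest VC dimension $V(w,k)$ of such an architecture, Koiran and Sontag (1998) proved

$$
w\log(k/w)\ \lesssim\ V(w,k)\ \lesssim\ \min\{wk\log(wk),\ w^2+w\log(wk)\}. \tag{1}
$$

The two sides agree only when $k$ is exponential in $w$. We determine the order of $V(w,k)$ in all the remaining regimes with $k\ge3$.

For finite-precision weights, we follow Metakalard et al. (2026). They measure the complexity of a dynamical model by the number of bits that encode it, and they handle temporal dependence by working with spaced points. Real weights have no finite encoding, so we encode the behavior of the network on a sample instead. Staggering the runs in time, which loosely resembles their spacing, is what makes this code short.

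### 1.1 Related Work

Earlier results fall into two groups.

- **Upper bounds by counting:** A feedforward threshold network with $w$ weights has VC dimension $O(w\log w)$ (Baum and Haussler, 1989), and the logarithm is necessary (Maass, 1994). Unrolling a recurrent network gives $wk$ weights, hence the term $wk\log(wk)$ in (1). This argument pays a logarithm at every step. For a single binary component of VC dimension $d$ iterated $k$ times, Joshi et al. (2025) obtain $O(dk)$ by listing all $2^k$ histories. With $n$ interacting units there are $2^{nk}$ histories, and that method only gives $O(wnk)$.

- **Lower bounds by bit extraction:** Koiran and Sontag (1997) and Bartlett et al. (1998, 2019) store many bits in each weight and read them out with units that transmit real numbers. Threshold networks have no such units. A single threshold unit fed with its own last $d$ outputs is studied by Joshi et al. (2025), Doron-Arad et al. (2026) and Magen et al. (2026). A shift register transfers any lower bound for that model after $T$ steps to our setting, with $w=O(d)$ and $k=O(d+T)$. We therefore claim no novelty for a quadratic lower bound on long sequences. This transfer does not reach sequences much shorter than $w$.

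Our code borrows two further devices. Random start delays come from scheduling and graph decomposition (Leighton et al., 1994; Miller et al., 2013). Counting shattered sets goes back to Pajor (1985), and shattered sets of unlabeled points guide the predictors of Hanneke (2012) and Goel et al. (2023).

### 1.2 Contributions

- **Exact order.** We prove $V(w,k)\asymp w(\min\{w,k\}+\log(wk))$, with no logarithmic gap.
- **One logarithm for all steps.** The bound $wk\log(wk)$ is replaced by $w(k+\log w)$ for every architecture.
- **Generality.** The underlying counting theorem holds for arbitrary components of finite VC dimension and arbitrary computations between queries.
- **Finite precision.** With $B$-bit weights and $B\ge2\log w$, the bit count $Bw$ is tight up to a precision of order $\min\{w,k\}+\log(wk)$. Beyond it, the VC dimension saturates.

### 1.3 Paper Organization

Section 2 defines the models and Sect. 3 recalls what direct counting gives. The code is presented in Sect. 4 and applied to networks in Sect. 5. Section 6 treats specific architectures and Sect. 7 concludes. The longer proofs are in the appendices.

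## 2. Learning Framework

Logarithms are in base 2, except for $\ln$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $[\mathcal E]$ for the indicator of a statement $\mathcal E$, and set $H(s)=[s>0]$, applied coordinatewise to vectors.

A recurrent threshold network maps an input sequence $(u_1,\dots,u_k)$ to a label $y$ through

$$
x_t=H(Wx_{t-1}+Uu_t+c),\quad t=1,\dots,k,\qquad y=H(v^\top x_k). \tag{2}
$$

**Hypothesis 1.** The architecture designates $w$ entries of $(W,U,c,v,x_0)$ as free real weights, at least one of them in $v$. All other entries are zero.

The upper bounds below hold for inputs of any dimension. The lower bounds use scalar inputs and $x_0=0$. The bias $c$ can be replaced by a constant unit at the cost of two weights, so its presence does not affect the orders.

Let $\Pi(m)$ be the largest number of labelings that an architecture realizes on $m$ input sequences. Its VC dimension is the largest $m$ with $\Pi(m)=2^m$. We denote by $V(w,k)$ the maximum over architectures with at most $w$ weights. The same maximum with weights restricted to integers in $[-2^{B-1},2^{B-1})$ is $V(w,k,B)$.

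A unit $i$ is *active* if its row of $(W,U,c)$ has $w_i\ge1$ free entries. Inactive units output 0 at all times $t\ge1$. We write $n\le w$ for the number of active units.

Each active unit can be viewed as a fixed halfspace that is queried once per step. For $t\ge2$, its pre-activation is a linear form in its $w_i$ weights, with coefficients determined by $x_{t-1}$ and $u_t$. For $t=1$, we treat $(Wx_0)_i$ as one more parameter. The unit therefore belongs to a class of VC dimension at most $w_i+1\le2w_i$. The readout is one more halfspace. Thus *the VC dimensions of all these components sum to at most $2w$*.

We will use the implication

$$
m\le\alpha+\beta\log m\quad\Longrightarrow\quad m\le2\alpha+2\beta\log(2\beta), \tag{3}
$$

which follows from $\log(m/2\beta)\le m/2\beta$.

## 3. Bounds by Direct Counting

We first record two known bounds. The first is the bit count used by Metakalard et al. (2026), and the second is due to Koiran and Sontag (1998).

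**Theorem 1 (Direct counting).** *Under Hypothesis 1, the VC dimension is at most $Bw$ for $B$-bit weights, and at most $4w(n+3+\log(wk))$ for real weights.*

*Proof.* There are at most $2^{Bw}$ networks with $B$-bit weights. For real weights, fix $m$ input sequences. Every query to a given component lies in a fixed set of at most $mk2^n$ points. Sauer's lemma, applied to each component, gives $\Pi(m)\le(2mk2^n)^{2w}$. We conclude with (3). ∎

**Remark 1.** This proof lists every possible state, which is wasteful when $k$ is small. One can instead describe the $m$ runs step by step. At each step the queries are known, and their answers cost $O(w\log m)$ bits. This gives the term $wk\log(wk)$ in (1).

## 4. A Short Code for Adaptive Computations

We now lower the average cost of a step from $O(w\log m)$ to $O(w)$. The argument uses no property of halfspaces beyond their VC dimension.

**Hypothesis 2.** There are $r$ unknown components $f_i\in\mathcal F_i$, where $\mathcal F_i$ is a class of binary functions of VC dimension at most $d_i$, with $d_i\ge1$. There are also $m$ deterministic programs, each running for $k$ rounds. In each round, a program queries every component at $P$ points. These points may depend arbitrarily on all the answers that the program received in earlier rounds.

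The *record* of $(f_1,\dots,f_r)$ is the list of all answers received by all programs.

**Theorem 2 (Number of records).** *Under Hypothesis 2, let $d=\sum_i d_i$. The number $N$ of distinct records satisfies*

$$
\log N\le36\,d\,\big((k+2)\log(2P)+\log m\big).
$$

The proof is in Appendix B. Its idea is easiest to describe for $P=1$.

The programs are started at different times. About $2^j$ randomly chosen programs start at time $j$, and each then advances by one round per stage. After about $k+\log m$ stages, every round of every program has been visited.

This spacing has two effects. First, the queries of one stage form a random subset of all the queries, with independent inclusions. Second, the inclusion probabilities at most double from one stage to the next. The few runs that are ahead thus give a preview of the queries that the others will ask.

The code gives an answer high probability when the functions compatible with it shatter many subsets of an independent sample of queries. The expected code lengths then telescope, leaving $O(d)$ bits per stage.

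**Remark 2.** Theorem 2 is optimal up to the constant. Take $d$ thresholds on the real line as components. One program performing a $(P+1)$-ary search on each produces $(P+1)^{dk}$ records. With $m$ programs asking distinct first queries, there are at least $(m+1)^d$ records.

## 5. Tight Bounds for Recurrent Threshold Networks

**Theorem 3 (Upper bound).** *Under Hypothesis 1, the VC dimension is at most $144\,w(k+\log w+11)$.*

*Proof.* Each input sequence defines a program with $P=1$ and $k+1$ rounds. The first $k$ rounds query the units, the last one queries the readout, and unused queries are made at the origin. The record determines the labels, and $d\le2w$. Theorem 2 gives $\log\Pi(m)\le72w(k+3+\log m)$, and we apply (3). ∎

The matching lower bound uses three constructions, given in Appendix C.

**Theorem 4 (Lower bounds).** *Let $\nu,\ell\ge1$ be integers satisfying one of the following conditions:*

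1. *$\ell\le\nu$ and $2\ell\le k$;*
2. *$2^\ell\le k$;*
3. *$4^\ell\le\nu$ and $k\ge3$.*

*Then some architecture with at most $15\nu$ weights shatters at least $\nu\ell/20$ scalar sequences of length $k$, using integer weights of magnitude at most $2\nu2^\ell$.*

Case 1 performs bit extraction with threshold units only, at one bit every two steps. Cases 2 and 3 are versions of the bounds of Koiran and Sontag (1998) and Maass (1994). We reprove them to control the size of the weights and the format of the inputs.

**Theorem 5 (Exact order).** *For all $w\ge60$ and $k\ge3$,*

$$
V(w,k)\asymp w\big(\min\{w,k\}+\log(wk)\big).
$$

*Moreover, for every integer $B\ge2\log w$,*

$$
V(w,k,B)\asymp w\min\big\{B,\ \min\{w,k\}+\log(wk)\big\}.
$$

*Proof.* The upper bounds follow from Theorems 1 and 3, since $n\le w$. For the lower bounds, let $\nu=\lfloor w/15\rfloor\ge4$, and put $B=\infty$ for real weights. Apply the three cases of Theorem 4 with

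$$
\ell_1=\min\{\nu,\lfloor k/2\rfloor,\lfloor B/2\rfloor\},\qquad
\ell_2=\min\{\lfloor\log k\rfloor,\lfloor B/2\rfloor\},\qquad
\ell_3=\lfloor\tfrac12\log\nu\rfloor .
$$

Each lies in $[1,B/2]$, so $2\nu2^{\ell_j}<2^{B-1}$ and the weights fit in $B$ bits. The largest of the three is at least a constant times $\min\{B,\min\{w,k\}+\log(wk)\}$. ∎

Table 1 compares this result with (1).

*Table 1. Orders of the bounds on $V(w,k)$.*

| Sequence length | Lower bound in (1) | Upper bound in (1) | Theorem 5 |
|---|---|---|---|
| $3\le k\le\log w$ | none | $wk\log w$ | $w\log w$ |
| $\log w\le k\le w$ | none | $\min\{wk\log w,\ w^2\}$ | $wk$ |
| $w\le k\le2^w$ | $w\log(k/w)$ | $w^2$ | $w^2$ |
| $k\ge2^w$ | $w\log k$ | $w\log k$ | $w\log k$ |

**Remark 3.** Theorem 5 quantifies the benefit of reusing weights. For $\log w\le k\le w$, the worst-case VC dimension of a recurrent network is of order $wk$. That of a feedforward threshold network with $wk$ independent weights is of order $wk\log w$.

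## 6. Examples

### 6.1 Fully connected networks

Consider $n\ge6$ units, a scalar input, and all entries free, so that $w=n^2+4n$. For $\max\{3,\log n\}\le k\le2^n$, the VC dimension of this particular architecture is

$$
\asymp n^2\min\{n,k\}. \tag{4}
$$

Theorem 3 gives the upper bound $O(n^2k)$ and Theorem 1 gives $O(n^3)$. The lower bound is proved in Appendix C.4.

### 6.2 Multi-bit states

Replace $H$ in the state equation by a fixed $b$-bit quantizer

$$
\sigma(s)=\sigma_0+\sum_{j=1}^{2^b-1}\sigma_jH(s-s_j).
$$

The output of unit $i$ is then determined by $P=2^b-1$ queries to one homogeneous halfspace in dimension $w_i+2$. Theorem 2 and (3) bound the VC dimension by $O(w(bk+\log w))$, whatever the precision of the weights. We do not claim that this is tight for every quantizer.

## 7. Conclusions

Counting the bits of a code in which the runs are spaced in time gives the exact order of the VC dimension of recurrent threshold networks. It also locates the precision at which the plain bit count stops being tight. The constants were not optimized. The gaps that Koiran and Sontag (1998) left for piecewise polynomial and sigmoidal activations are not addressed here, since the method needs units that exchange finitely many values.

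## Appendix A. Technical Lemmas

For a class $\mathcal G$ of binary functions and a finite set $A$, let $\operatorname{sh}(A,\mathcal G)$ be the number of subsets of $A$ shattered by $\mathcal G$. The empty set counts as shattered exactly when $\mathcal G\ne\emptyset$. This number is nondecreasing in both arguments.

The first lemma is the induction step in the proof of Pajor's inequality.

**Lemma 1 (Splitting).** *For finite sets $A,A'$ and $y\in\{0,1\}^{A'}$, let $\mathcal G_y=\{f\in\mathcal G:f|_{A'}=y\}$. Then*

$$
\sum_y\operatorname{sh}(A,\mathcal G_y)\le\operatorname{sh}(A\cup A',\mathcal G).
$$

*Proof.* Suppose $A'=\{z\}$. A set shattered by $\mathcal G_0$ or $\mathcal G_1$ avoids $z$ and is shattered by $\mathcal G$. If $S$ is shattered by both, then $\mathcal G$ also shatters $S\cup\{z\}$. This proves the inequality for one point. The general case follows by adding the points of $A'$ one at a time. ∎

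**Lemma 2 (Thinning).** *Let $A$ be a finite set partitioned into blocks of size $P$. Let $\mathcal S$ be a nonempty family of subsets of $A$, closed under taking subsets, whose members have size at most $d$, with $d\ge1$. Write $z(E)$ for the number of members of $\mathcal S$ contained in $E$. If $E$ is obtained by keeping each block independently with probability $1/(2P)$, then*

$$
\mathbb E\log z(E)\ge\log z(A)-4d\log(2P).
$$

*Proof.* We first reduce to one point per block. Order $A$ arbitrarily. For $S\in\mathcal S$, let $S'\in\mathcal S$ consist of the first element of $S$ in each block that $S$ meets. Given $S'$, the set $S$ lies in a known set of at most $Pd$ points. So at most $\sum_{j\le d}\binom{Pd}{j}\le(eP)^d$ sets $S$ share the same $S'$.

A set formed by choosing one uniform point in each block contains a given $S'$ with probability at least $P^{-d}$. Hence some set $T$ with one point per block satisfies

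$$
z(T)\ge z(A)\,(eP^2)^{-d}. \tag{A.1}
$$

Next, let $F\subseteq T$ and $e\in F$. Let $\pi_e$ be the fraction of the $z(F)$ members of $\mathcal S$ inside $F$ that contain $e$. Closure under subsets gives $\pi_e\le1/2$, and the size bound gives $\sum_e\pi_e\le d$. Since $-\log(1-\pi)\le2\pi$ on $[0,1/2]$,

$$
\sum_{e\in F}\log\frac{z(F)}{z(F\setminus\{e\})}=-\sum_{e\in F}\log(1-\pi_e)\le2d.
$$

Let $T_q$ contain each point of $T$ independently with probability $q$. Differentiating the product measure gives

$$
\frac{\mathrm d}{\mathrm dq}\,\mathbb E\log z(T_q)=\frac1q\,\mathbb E\sum_{e\in T_q}\log\frac{z(T_q)}{z(T_q\setminus\{e\})}\le\frac{2d}{q}.
$$

Integrate from $1/(2P)$ to 1, and note that $E\cap T$ has the law of $T_{1/(2P)}$. With (A.1), the total loss is at most $d\log(eP^2)+2d\ln(2P)\le4d\log(2P)$. ∎

## Appendix B. Proof of Theorem 2

Set $\rho=2P$, $\lambda=\log\rho$, $J=\lceil\log_\rho m\rceil$, and

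$$
p_j=\min\{1,\rho^{\,j-J}\},\qquad j\in\mathbb Z.
$$

These numbers are nondecreasing and satisfy

$$
p_{j+1}/\rho\le p_j,\qquad\min\{1,2p_j\}\le p_{j+1},\qquad mp_j\le\rho^{\,j}. \tag{B.1}
$$

### B.1 The schedule

A *pair* $(a,t)$ denotes round $t\in\{1,\dots,k\}$ of program $a\in\{1,\dots,m\}$. We use three independent schedules, indexed by $g\in\mathbb Z/3\mathbb Z$. Draw independent Bernoulli variables $\xi^g_{a,j}$ with means $p_j$, and define

$$
Q^g_s=\{(a,t):\xi^g_{a,s-t}=1\},\qquad s\in\mathbb Z.
$$

Thus $\xi^g_{a,j}=1$ means that schedule $g$ runs a copy of program $a$ with delay $j$. Three properties are immediate.

- **(S1)** Pairs belong to $Q^g_s$ independently, with probabilities $p_{s-t}$. Sets with different values of $g$ are independent.
- **(S2)** If $(a,t)\in Q^g_s$ and $t>1$, then $(a,t-1)\in Q^g_{s-1}$.
- **(S3)** $Q^g_{J+k}$ contains every pair.

Let $Q_-=\bigcup_g\bigcup_{s\le0}Q^g_s$. By (B.1) and $\rho\ge2$,

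$$
\mathbb E|Q_-|\le3\sum_{s\le0}\sum_{t\ge1}\rho^{\,s-t}=\frac{3\rho}{(\rho-1)^2}\le\frac{12}{\rho}. \tag{B.2}
$$

When a component $i$ is fixed, we identify each pair with the block of its $P$ queries to that component. Repeated query points count as distinct elements, which does not increase the VC dimension.

### B.2 The code

Fix $\xi$. We describe a random procedure that tries to guess a record.

At stage 0, it guesses all the answers for the pairs in $Q_-$ by fair coin flips.

Consider a stage $s\in\{1,\dots,J+k\}$. By (S2), for every pair in $\bigcup_gQ^g_s$, all the answers in earlier rounds of the same program were guessed at earlier stages. The query points of these pairs are therefore determined. For each schedule $g$ and component $i$, let $\mathcal G$ be the set of functions in $\mathcal F_i$ that agree with the guessed answers on $Q^{g+2}_{s-1}$. The procedure guesses the answer vector $y$ of component $i$ on $Q^g_s$ with probability

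$$
\frac{\operatorname{sh}(Q^{g+1}_s,\ \mathcal G_y)}{\operatorname{sh}(Q^{g+1}_s\cup Q^g_s,\ \mathcal G)}. \tag{B.3}
$$

By Lemma 1, these probabilities sum to at most 1. The procedure aborts with the remaining probability. It also aborts if $\mathcal G$ is empty or if a guess contradicts an earlier one.

For a record $R$, let $2^{-L(R)}$ be the probability that the procedure finishes with all its guesses agreeing with $R$. By (S3), these events are disjoint for distinct records, so $\sum_R2^{-L(R)}\le1$. By Jensen's inequality, the average of $L(R)$ over the $N$ records is at least $\log N$. Taking expectations over $\xi$ gives

$$
\log N\le\max_R\mathbb E\,L(R). \tag{B.4}
$$

### B.3 The expected length

Fix a record $R$, produced by some $(f_1,\dots,f_r)$. All query points are now fixed and do not depend on $\xi$. Stage 0 contributes $rP|Q_-|$ to $L(R)$, and this has expectation at most $6r$ by (B.2).

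Fix a component $i$. For a set of pairs $Q$, let $\mathcal G(Q)$ be the set of functions in $\mathcal F_i$ that agree with $f_i$ on $Q$. It is nonempty and shrinks as $Q$ grows. For integers $s,s'$, define

$$
\Phi(s,s')=\mathbb E\log\operatorname{sh}\big(Q^0_s,\ \mathcal G(Q^1_{s'})\big)\ \ge0.
$$

Condition on $Q^0_{s+1}$ and $Q^1_{s'}$, and keep each pair of $Q^0_{s+1}$ independently with probability $1/\rho$. Lemma 2 applies to the family of subsets of $Q^0_{s+1}$ shattered by $\mathcal G(Q^1_{s'})$. Unconditionally, the thinned set is independent of $Q^1_{s'}$ and has independent inclusions, with probabilities $p_{s+1-t}/\rho\le p_{s-t}$. It is thus stochastically contained in $Q^0_s$, and

$$
\Phi(s+1,s')\le\Phi(s,s')+4\lambda d_i. \tag{B.5}
$$

By (B.3), the guess indexed by $(s,g,i)$ contributes to $\mathbb E\,L(R)$ the amount

$$
\gamma_s=\mathbb E\log\operatorname{sh}\big(Q^{g+1}_s\cup Q^g_s,\ \mathcal G(Q^{g+2}_{s-1})\big)-\mathbb E\log\operatorname{sh}\big(Q^{g+1}_s,\ \mathcal G(Q^{g+2}_{s-1}\cup Q^g_s)\big).
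$$

The three sets in this expression are independent by (S1). Each of the two unions has independent inclusions, with probabilities at most $\min\{1,2p_{s-t}\}\le p_{s+1-t}$, and is independent of the remaining set. Monotonicity gives

$$
\gamma_s\le\Phi(s+1,s-1)-\Phi(s,s+1).
$$

Put $\psi(s)=\Phi(s-1,s)$. Three applications of (B.5) yield

$$
\gamma_s\le\psi(s-1)-\psi(s+1)+12\lambda d_i.
$$

For $s\le1$, counting all subsets of $Q^0_{s-1}$ gives

$$
\psi(s)\le P\,\mathbb E|Q^0_{s-1}|\le\frac{P}{\rho-1}\le1,
$$

where $|Q^0_{s-1}|$ is the number of pairs. Since $\psi\ge0$, the sum telescopes:

$$
\sum_{s=1}^{J+k}\gamma_s\le\psi(0)+\psi(1)+12\lambda d_i(J+k)\le2+12\lambda d_i(J+k).
$$

Summing over the three schedules and the $r$ components, and adding stage 0,

$$
\mathbb E\,L(R)\le12r+36\lambda d(J+k).
$$

Finally, $r\le d$, $\lambda\ge1$ and $\lambda J\le\lambda+\log m$. The right-hand side is therefore at most $36d((k+2)\lambda+\log m)$, and (B.4) completes the proof. ∎

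## Appendix C. Proofs of the Lower Bounds

All inputs and weights are integers, so a unit $[s\ge j]$ equals $H(s-j+1)$. All units start at 0. As in (2), a unit at time $t$ sees $u_t$ and the units at time $t-1$. The bound $2\nu2^\ell$ on the weights can be read off each construction.

### C.1 Theorem 4, case 1

Given labels $y_{a,i}\in\{0,1\}$ for $1\le a\le\nu$ and $1\le i\le\ell$, let

$$
\theta_a=\sum_{s=1}^\ell y_{a,s}2^{\ell-s},\qquad\theta_0=0.
$$

The sequence indexed by $(a,i)$ equals 0 before time $k-2i+1\ge1$, and equals $a$ from then on. Shift time so that the first nonzero input arrives at $t=0$. The final time is then $2i-1$.

The network has address units $T_j(t)=[u_t\ge j]$ for $1\le j\le\nu$. It has a timer given by $E_0=T_1$ and $E_s(t+1)=E_{s-1}(t)$ for $1\le s\le2\ell$, so that $E_s(t)=[t\ge s]$. It also has a comparator $C$ and registers $R_1,\dots,R_\ell$:

$$
C(t+1)=\Big[\sum_{j=1}^\nu(\theta_j-\theta_{j-1})T_j(t)-\sum_{s=1}^\ell2^{\ell-s}\big(R_s(t)+E_{2s-2}(t)-E_{2s}(t)\big)\ge0\Big],
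$$

$$
R_s(t+1)=\big[\,2R_s(t)+C(t)+E_{2s-1}(t)-E_{2s}(t)\ge2\,\big].
$$

Since $E_{2s-1}(t)-E_{2s}(t)=[t=2s-1]$, the register $R_s$ is 0 before time $2s$ and equals $C(2s-1)$ from then on. Evaluating the comparator at $t=2h-2$ gives

$$
C(2h-1)=\Big[\theta_a-\sum_{s<h}2^{\ell-s}C(2s-1)\ge2^{\ell-h}\Big].
$$

By induction, $C(2h-1)=y_{a,h}$ for all $h\le i$. Reading out $C$ returns $y_{a,i}$, so all $\nu\ell$ sequences are shattered. The number of weights is at most $3\nu+9\ell+3\le15\nu$.

### C.2 Theorem 4, case 2

Let $\theta_a=a2^\ell+\sum_sy_{a,s}2^{\ell-s}$. The difference of two units,

$$
\Delta_a(t)=[u_t\ge\theta_a]-[u_t\ge\theta_a+1], \tag{C.1}
$$

equals $[u_t=\theta_a]$. The output is read from the unit $O(t+1)=[O(t)+\sum_a\Delta_a(t)\ge1]$.

The sequence $(a,i)$ lists the $2^{\ell-1}$ integers $a2^\ell+j$ for which $0\le j<2^\ell$ and the digit of $j$ of weight $2^{\ell-i}$ is 1. It is then padded with zeros, of which there is at least one because $k\ge2^\ell$. This sequence contains some $\theta_{a'}$ exactly when $y_{a,i}=1$. Hence $\nu\ell$ sequences are shattered with $6\nu+2$ weights.

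### C.3 Theorem 4, case 3

Let $\nu'\ge\nu/2$ be the largest multiple of $2^\ell$ not exceeding $\nu$. Take $\nu'$ detectors $\Delta_j$ as in (C.1), where $j\mapsto\theta_j$ is now any permutation of $\{1,\dots,\nu'\}$. Give detector $j$ a fixed tag $\tau(j)\in\{0,1\}^\ell$, using all tags equally often. Add the units

$$
\begin{aligned}
K_\eta(t+1)&=\Big[\sum_{j:\tau(j)=\eta}\Delta_j(t)\ge1\Big],&&\eta\in\{0,1\}^\ell,\\
I_s(t)&=[u_t\ge s],&&1\le s\le\ell+1,\\
Y_s(t+1)&=\Big[\sum_{\eta:\eta_s=1}K_\eta(t)+I_s(t)-I_{s+1}(t)\ge2\Big],&&1\le s\le\ell,
\end{aligned}
$$

and read out $\sum_sY_s$. There are at most $6\nu+6\ell+2+\ell2^{\ell-1}\le15\nu$ weights.

Consider the $M=\nu'\ell$ sequences $(0,\dots,0,a,i,0)$ with $1\le a\le\nu'$ and $1\le i\le\ell$. On such a sequence, the output is bit $i$ of $\tau(\theta^{-1}(a))$.

As $\theta$ varies, $\tau\circ\theta^{-1}$ ranges over all maps that use each tag equally often. Since $q!\ge q^{q/2}$, there are at least $((2^\ell)!)^{\nu'/2^\ell}\ge2^{M/2}$ such maps, and they give distinct labelings. By Sauer's lemma, a class of VC dimension at most $M/10$ has at most

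$$
\sum_{j\le M/10}\binom Mj\le2^{0.47M}
$$

labelings. The VC dimension therefore exceeds $M/10\ge\nu\ell/20$. ∎

### C.4 The lower bound in (4)

Let $\nu=\lfloor n/6\rfloor$ and $\ell=\min\{\nu,\lfloor(k-1)/2\rfloor\}$. Modify the network of C.1 by using $\nu$ comparators $C_1,\dots,C_\nu$, each storing its own $\nu$ integers.

To select comparator $e^*\in\{1,\dots,\nu\}$, put the input $-e^*$ at the shifted time $-1$. This is possible because $k\ge2\ell+1$. Add the units

$$
S_e(t)=[\,2\nu S_e(t-1)-u_t\ge e\,],\qquad1\le e\le\nu,
$$

and set $S_{\nu+1}=0$. These units vanish before time $-1$. From then on $S_e=[e\le e^*]$, since all later inputs lie in $\{1,\dots,\nu\}$.

Subtract $2^\ell(1-S_e(t)+S_{e+1}(t))$ from the pre-activation of $C_e(t+1)$. Every comparator other than $C_{e^*}$ then outputs 0 at all times, while $C_{e^*}$ follows the rule of C.1 at positive times. Use $\sum_eC_e$ in place of $C$ in the registers and in the readout.

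The network has at most $3\nu+3\ell\le n$ units, so it is an instance of the fully connected architecture. It shatters $\nu^2\ell\asymp n^2\min\{n,k\}$ sequences. ∎
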